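\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\X}{{\bf X}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\s}{{\bf s}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{{\rm Var}}

\begin{document}

\title{Testing additivity against supermodular interactions in high-dimensional censored regression: minimax rates up to logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many right censored observations are needed to check that a bounded regression function of $d$ independent covariates is additive, when $d$ grows with the sample size $n$. Censoring is independent of the response and the covariates, and follow-up is sufficient. The alternatives are supermodular or submodular up to an unknown orientation of the axes. No smoothness, sparsity or bound on the order of the interactions is assumed. For $d\ge(\log n)^5$, we determine the minimax $L^2$ separation rate up to powers of $\log n$. It is $(d/n)^{1/4}$ for $d\le n^{1/3}$, then $n^{-1/6}$ for $n^{1/3}\le d\le n^{2/3}$, then $(\sqrt d/n)^{1/4}$ up to $d=n^2$. If the covariates are ordinal, with level probabilities bounded away from zero, it is $\min\{(d/n)^{1/4},(\log d/n)^{1/6},1\}$. One rank test, based on an exhaustive search, attains all these rates.
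\end{abstract}

\noindent{\it Key words:} censored regression; additive model; curse of dimensionality; minimax testing; supermodularity; Tukey's test.

\section{Introduction and motivations}

An additive regression function can be estimated at a univariate rate \cite{Stone}, which makes additivity a standard remedy for the \emph{curse of dimensionality}. Many tests of this assumption exist for complete data (see, e.g., \cite{Eubank,Gozalo,Sperlich}). For right censored data, Debbarh and Viallon \cite{DV} proposed a kernel statistic built on \emph{Inverse Probability of Censoring Weighted} responses. They considered its null distribution in fixed dimension and left the properties of the test open. Their statistic smooths in $d$ dimensions, and against general smooth alternatives this cost is intrinsic. In the white noise model with smoothness $s$, the smallest detectable departure from additivity is of order $n^{-2s/(4s+d)}$ \cite{ADS}. Checking the model is thus exposed to the very difficulty that the model was meant to remove.

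We show that this changes when smoothness is replaced by a qualitative restriction on the alternative: the covariates all reinforce one another, or all substitute for one another. For bounded responses and independent covariates, we find the minimax separation rate, up to powers of $\log n$, in every dimension $d\ge(\log n)^5$. Up to such factors, about $\sqrt d$ observations suffice to detect a fixed departure from additivity, and about $\log d$ suffice for ordinal covariates whose levels are not rare. On the other hand, no test does essentially better than $n^{-1/4}$ in this range of dimensions. To our knowledge, these high-dimensional rates are new even without censoring.

Minimax tests in high-dimensional additive models have been studied for detecting a sparse additive signal \cite{GI,KG}. Tests between convex cones in the Gaussian sequence model are treated in \cite{WWG}. The work closest to ours is that of Feldman and Vondr\'ak \cite{FV15,FV16} on bounded submodular functions of binary variables. They show that such functions essentially depend on few variables, but that learning one with $L^2$ error $\rho$ requires $\exp(c\rho^{-4/5})$ examples. In that setting, our test needs only about $\rho^{-6}\log d$ noisy observations.

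We borrow several ideas from this literature. The control of Fourier weight by second differences of constant sign appears in \cite{FKV,FV15}. Our Lemma \ref{lem1} is a moment version, for arbitrary marginals, of the bounds on discrete derivatives that \cite{FV15,FV16} derive from the boosting lemma of \cite{GV}. Our lower bounds use random monotone terms, as in \cite{Talagrand,BBL}, a truncation in the spirit of \cite{BH}, and a second moment calculation of the kind used for sparse spiked matrices \cite{CMW}.

\medskip
We now fix the notation. Let $Y$ be a lifetime, $C$ a censoring time and $\X=(X_1,\dots,X_d)$ a vector of real covariates, $d\ge2$. We observe $n$ independent copies $(\X_i,Z_i,\delta_i)$ of $(\X,Z,\delta)$, where $Z=\min\{Y,C\}$ and $\delta=\ind_{\{Y\le C\}}$. The survival functions of $Y$, $C$ and $Z$ are $F$, $G$ and $H$. For a given measurable $\psi$, set
\[
m_\psi(\x)=E(\psi(Y)\mid\X=\x).
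\]
Let $\|\cdot\|$ be the $L^2$ norm under the law of $\X$. Let $\Delta(m)$ be the distance, in this norm, from $m$ to the space of additive functions $\sum_l m_l(x_l)$.

A function $m$ on the product of the supports of the $X_l$ is \emph{supermodular} if
\[
m(\x\vee\y)+m(\x\wedge\y)\ge m(\x)+m(\y)\quad\mbox{for all }\x,\y.
\]
Equivalently, the effect of raising one covariate is nondecreasing in the others. Denote by $\mathcal M_\pm$ the class of Borel functions $m$ such that $m$ or $-m$ is supermodular after some of the axes have been reversed. Neither the sign nor the reversed axes are known. We test
\[
H_0:\ \Delta(m_\psi)=0\qquad\mbox{against}\qquad H_1(\rho):\ m_\psi\in\mathcal M_\pm,\ \ \Delta(m_\psi)\ge\rho .
\]

To construct the test, set $n_1=\lfloor n/4\rfloor$. Let $G_n$ be the Kaplan--Meier estimator of $G$ computed from the observations with index $i>2n_1$. With $\gamma$ as in assumption $({\bf A})$ below, define
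\[
Y_i^\star=\frac{\delta_i\psi(Z_i)}{\max\{G_n(Z_i),\gamma\}},\qquad i\le 2n_1 .
\]
Each covariate enters the test only through its ranks, ties being broken at random. Put
\[
J=\lceil\log_2n\rceil,\qquad k=\min\big\{d,\lceil(n/\log d)^{1/3}\rceil\big\},\qquad
\epsilon_n=\Big(\frac{k(\log d+\log^2n)}{n}\Big)^{1/2}.
\]
A \emph{score system} $\s$ consists of disjoint sets $S_1,S_2\subset\{1,\dots,d\}$ with $|S_1\cup S_2|\le k$, together with a score $s_l$ for each $l\in S_1\cup S_2$. The score $s_l(X_{i,l})$ is a monotone function of the rank of $X_{i,l}$, with values in $\{\pm2^{-j}:0\le j\le J\}$. With $\chi(v)=\max\{-1,\min\{v,1\}\}$, set
\[
V_{i,j}=\frac1{40J}\sum_{l\in S_j}\{s_l(X_{2i-1,l})-s_l(X_{2i,l})\},\qquad
T_n^\star(\s)=\frac1{n_1}\sum_{i=1}^{n_1}Y_{2i-1}^\star\,\chi(V_{i,1})\chi(V_{i,2}).
\]
Like Tukey's statistic \cite{Tukey}, $T_n^\star(\s)$ correlates the response with a product of two additive functions, here clipped.

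An interaction may also be spread over the rare values of very many covariates. It then produces main effects that no bounded additive function can have. Let $L_0$ be the smallest power of $2$ with $L_0\ge\max\{n^{1/3},\sqrt d\}$. For $L\in\{2,4,\dots,L_0\}$, form $\lfloor 2n_1/L\rfloor$ disjoint blocks of size $L$ from the first $2n_1$ observations. In each block, average the two responses $Y_i^\star$ having the largest and the smallest $l$-th covariate, and subtract the mean response of the block. Let $\widehat\mu_{l,L}$ be the mean of this quantity over the blocks. Given a constant $K$, set $\beta=K(L_0\log n/n)^{1/2}$. The test $\phi_n$ rejects $H_0$ if at least one of the following holds:
\begin{equation}\label{test}
\max_\s|T_n^\star(\s)|>K\epsilon_n,\qquad
\sum_{l=1}^d\Big(\max_L|\widehat\mu_{l,L}|-\beta\Big)_+>1,\qquad
\Big|\sum_{l=1}^d\widehat\mu_{l,L_0}\Big|>1+K\sqrt{\frac{dL_0}{n}} .
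\end{equation}
The last two conditions are dropped when $L_0>2n_1$.

\section{Hypotheses and Results}

Our conditions on the censoring are of the same type as in \cite{DV}. The function $\psi$ and the constants $\tau>0$ and $\gamma\in(0,1/4]$ are fixed and known.
\begin{itemize}
\item[$(C.1)$] $Y$ and $C$ are nonnegative, and $C$ is independent of $(\X,Y)$.
\item[$(C.2)$] The law of $C$ has no atom.
\item[$(C.3)$] $\psi$ takes its values in $[0,1]$ and attains the value $1$.
\item[$({\bf A})$] $\psi=0$ on $(\tau,\infty)$, and $H(\tau)\ge\gamma$.
\end{itemize}
For the covariates, we always assume $(F.1)$. Condition $(F.2)$, in which $\pi\in(0,1/2]$ is fixed, defines the ordinal case.
\begin{itemize}
\item[$(F.1)$] $X_1,\dots,X_d$ are independent, with arbitrary unknown laws.
\item[$(F.2)$] Each $X_l$ takes finitely many values, each with probability at least $\pi$.
\end{itemize}

\begin{remark}\rm
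The class $\mathcal M_\pm$ contains every convex or concave function of a sum of monotone univariate functions. For instance, consider an additive hazards model $P(Y>t\mid\X=\x)=\exp\{-\sum_l\Lambda_l(t,x_l)\}$, where each $\Lambda_l(t,\cdot)$ is monotone in a direction not depending on $t$. Then $m_\psi\in\mathcal M_\pm$ for $\psi=\ind_{[0,\tau]}$, which gives the risk at time $\tau$. The same holds for $\psi(y)=(1-y/\tau)_+$, which corresponds to the restricted mean lifetime.
\end{remark}

\begin{remark}\rm
Since the additive components are arbitrary, $(F.1)$ cannot be replaced by bounds on an unknown design density. Take $d=2$ and $h(\x)=(2x_1-1)(2x_2-1)$ on $[0,1]^2$. Let $\zeta$ take independent random signs on the cells of a fine partition of $[0,1]$. Consider the density $1+\zeta(x_1)h(\x)/2$ and a binary response with the additive mean $1/2+\zeta(x_1)/4$. On samples whose first coordinates fall in distinct cells, the likelihood averaged over $\zeta$ is that of a uniform design with mean $1/2+h/8$. This mean is supermodular, with $\Delta=1/24$. On refining the partition, we see that no test has power above its level at this alternative. Arguments of this type are used in \cite{RR,SP}.
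\end{remark}

Fix $\alpha\in(0,1)$. Let $\rho^\star_{n,d}$ be the infimum of the $\rho>0$ for which some test $\phi$ satisfies
\begin{equation}\label{risk}
\sup_{H_0}P(\phi=1)+\sup_{H_1(\rho)}P(\phi=0)\le\alpha .
\end{equation}
The suprema run over the laws satisfying $(C.1$-$3)$, $({\bf A})$ and $(F.1)$, and an empty supremum is zero. Define $\widetilde\rho^{\,\star}_{n,d}$ in the same way, with $(F.2)$ added. Finally, set
\[
\kappa=\begin{cases}d,& d\le n^{1/3},\\ n^{1/3},& n^{1/3}\le d\le n^{2/3},\\ \sqrt d,& d\ge n^{2/3},\end{cases}
\qquad
\begin{aligned}
r_{n,d}&=\min\{(\kappa/n)^{1/4},1\},\\
\widetilde r_{n,d}&=\min\{(d/n)^{1/4},(\log d/n)^{1/6},1\}.
\end{aligned}
\]

\begin{theorem}\label{th1}
Assume $(C.1$-$3)$, $({\bf A})$ and $(F.1)$. There are positive constants $K,c_1,c_2,n_0$, depending only on $(\alpha,\gamma)$, such that the following holds for $n\ge n_0$.
\begin{itemize}
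\item[(i)] For every $d\ge2$, the test $\phi_n$ satisfies (\ref{risk}) with $\rho=c_2\,r_{n,d}(\log n)^{3/2}$.
\item[(ii)] For every $d\ge(\log n)^5$,
\[
c_1\,r_{n,d}(\log n)^{-4}\le\rho^\star_{n,d}\le c_2\,r_{n,d}(\log n)^{3/2}.
\]
\item[(iii)] If $d/n^2\to\infty$, then $\rho^\star_{n,d}\ge1/20$ for all large $n$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th2}
Assume $(C.1$-$3)$, $({\bf A})$ and $(F.1$-$2)$. There are positive constants $c_1,c_2,n_0$, depending only on $(\alpha,\gamma,\pi)$, such that, for $n\ge n_0$ and $d\ge2$, the same test $\phi_n$ satisfies (\ref{risk}) with $\rho=c_2\,\widetilde r_{n,d}(\log n)^{3/2}$. If moreover $d\ge(\log n)^5$, then
\[
c_1\,\widetilde r_{n,d}(\log n)^{-4}\le\widetilde\rho^{\,\star}_{n,d}\le c_2\,\widetilde r_{n,d}(\log n)^{3/2}.
\]
\end{theorem}

\begin{remark}\rm
The lower bounds are proved for uncensored responses and a known design, uniform on $[0,1]^d$ in Theorem \ref{th1} and on $\{0,1\}^d$ in Theorem \ref{th2}. Hence the censoring and the unknown marginals together cost at most a power of $\log n$, however large $d$ is. We do not claim that the powers of $\log n$ are sharp, that the upper bounds are optimal for $d<(\log n)^5$, or that the maximum in (\ref{test}) can be computed in polynomial time.
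\end{remark}

\section{Proof of Theorems \ref{th1} and \ref{th2}}

Throughout, $n$ is large. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $(\alpha,\gamma)$, and on $\pi$ under $(F.2)$. We use the inequalities of Bernstein, Hoeffding, Harris and Efron--Stein in their usual forms \cite{BoLM}.

Breaking ties at random amounts to writing each $X_l$ as its quantile function evaluated at a uniform variable, and ranking these uniform variables. Composition with the quantile functions preserves $\mathcal M_\pm$ and $\Delta$. For the upper bounds we may therefore take $\X$ uniform on $(0,1)^d$, and regard the scores as monotone functions on $(0,1)$.

Let $m=\sum_Am_A$ be the orthogonal (Hoeffding) decomposition of $m$, indexed by the subsets of $\{1,\dots,d\}$. Then $\Delta^2(m)=\sum_{|A|\ge2}\|m_A\|^2$. With $m^S=E(m(\X)\mid X_l,\,l\in S)$, we get
\begin{equation}\label{split}
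\Delta^2(m)\le\Delta^2(m^S)+\sum_{l\notin S}I_l,\qquad\mbox{where }I_l=\sum_{A\ni l,\ |A|\ge2}\|m_A\|^2 .
\end{equation}

In the next three lemmas, $m:(0,1)^d\to[0,1]$ is supermodular and $p\ge2$ is an integer. Write $(u,\x_{-l})$ for $\x$ with its $l$-th coordinate replaced by $u$, and set
\[
\omega_l(\x)=\sup_um(u,\x_{-l})-m(\x),\qquad g_l(u)=E\,\omega_l(u,\X_{-l}),\qquad R_l(u)=\{E\,\omega_l(u,\X_{-l})^p\}^{1/p}.
\]
Put $\bar g_l=\int_0^1g_l$. Suprema of this kind are universally measurable, which suffices for all the integrals below.

\begin{lemma}\label{lem1}
We have $\sum_l\bar g_l\le2$ and $\sum_l\int_0^1R_l(u)du\le2p$.
\end{lemma}

\noindent{\bf Proof:} Define $\omega_l^+$ and $\omega_l^-$ as $\omega_l$, with the supremum restricted to $u\ge x_l$ and to $u\le x_l$ respectively. Then $\omega_l\le\omega_l^++\omega_l^-$. For $\y\ge\x$, raising the coordinates one at a time and using supermodularity gives
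\[
\sum_l\{m(y_l,\x_{-l})-m(\x)\}\le m(\y)-m(\x)\le1 .
\]
Hence $\sum_l\omega_l^+\le1$ everywhere. Also, $\omega_l^+(u,\cdot)$ is nonnegative and nondecreasing.

Let ${\bf B}^1,\dots,{\bf B}^p$ be independent vectors whose coordinates are independent with survival function $(1-u)^{1/p}$. Their coordinatewise minimum is distributed as $\X$. By monotonicity,
\[
E\,\omega_l^+(u,\X_{-l})^p\le E\prod_{j=1}^p\omega_l^+(u,{\bf B}^j_{-l})=\{E\,\omega_l^+(u,{\bf B}^1_{-l})\}^p .
\]
The density of $B^1_l$ is at least $1/p$. Therefore
\[
\sum_l\int_0^1\{E\,\omega_l^+(u,\X_{-l})^p\}^{1/p}du\le p\,E\sum_l\omega_l^+({\bf B}^1)\le p .
\]
Reversing all the axes gives the same two bounds for $\omega_l^-$, and the lemma follows. \hfill$\Box$

\medskip
The second lemma shows that interactions of every order are seen by products of monotone scores of small total variance.

\begin{lemma}\label{lem2}
There are nondecreasing centered functions $s_l:(0,1)\to\{\pm2^{-j}:0\le j\le J\}$ such that $\sum_lEs_l^2(X_l)\le16p+2d4^{-J}$ and
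\[
\Delta^2(m)\le4\sum_{j\ne l}E\{m(\X)s_j(X_j)s_l(X_l)\}+4d^22^{-p}.
\]
\end{lemma}

\noindent{\bf Proof:} Let $w_l(u)$ be the smallest element of $\{2^{-j}:0\le j\le J\}$ that is at least $R_l(u)^{1/2}$. Let $w_l^*$ be the nonincreasing rearrangement of $w_l$. Set $s_l(u)=-w_l^*(u)$ for $u<1/2$ and $s_l(u)=w_l^*(1-u)$ for $u\ge1/2$. Then $\int s_l^2\le2\int w_l^2\le8\int R_l+2\cdot4^{-J}$, and Lemma \ref{lem1} gives the first bound.

Let $\X'$ be an independent copy of $\X$, and put $W_l=w_l(X_l)+w_l(X_l')$. We claim that, for every bounded nondecreasing $g$,
\begin{equation}\label{gini}
E\{|g(X_l)-g(X_l')|\,W_l\}\le4E\{g(X_l)s_l(X_l)\}.
\end{equation}
Both sides are integrals against the measure $dg$, so we may take $g=\ind_{(z,1)}$, and by symmetry $z\le1/2$. The left side is then
\[
2(1-z)\int_0^zw_l+2z\int_z^1w_l\le4\int_0^zw_l^*=4\int_z^1s_l ,
\]
which proves (\ref{gini}).

For $j\ne l$, let $\X^j$, $\X^l$ and $\X^{jl}$ be $\X$ with the indicated coordinates taken from $\X'$. Set $D_{jl}=m(\X)-m(\X^j)-m(\X^l)+m(\X^{jl})$. Then $ED_{jl}^2=4\sum_{A\supset\{j,l\}}\|m_A\|^2$, so that $\Delta^2(m)\le\frac14\sum_{j<l}ED_{jl}^2$. Moreover,
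\[
D_{jl}=\omega_j(\X^j)+\omega_j(\X^l)-\omega_j(\X)-\omega_j(\X^{jl}),
\]
and the same identity holds with $\omega_l$. By Markov's inequality, $P\{\omega_j(\X)>2R_j(X_j)\}\le2^{-p}$. Apply this to both indices at the four points. Outside an event of probability at most $8\cdot2^{-p}$, we get $|D_{jl}|\le2\min\{W_j^2,W_l^2\}\le2W_jW_l$. Since $|D_{jl}|\le2$ always,
\[
ED_{jl}^2\le2E(|D_{jl}|W_jW_l)+32\cdot2^{-p}.
\]
Now fix the coordinates other than $j$ and $l$, and write $m(u,v)$ for the resulting function of these two. For $v<v'$, the function $m(\cdot,v')-m(\cdot,v)$ is nondecreasing. By (\ref{gini}), $\widetilde g(v)=\int m(u,v)s_j(u)du$ is nondecreasing, and the integral of $|D_{jl}|W_j$ over $(X_j,X_j')$ is at most $4|\widetilde g(X_l)-\widetilde g(X_l')|$. Applying (\ref{gini}) to $\widetilde g$ gives
\[
E(|D_{jl}|W_jW_l)\le16E\{m(\X)s_j(X_j)s_l(X_l)\}.
\]
It remains to sum over $j<l$. \hfill$\Box$

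\medskip
The third lemma controls the last term of (\ref{split}) through main effects. Set
\[
\varphi_L(u)=\frac L2\{u^{L-1}+(1-u)^{L-1}\},\qquad\mu_{l,L}=E[m(\X)\{\varphi_L(X_l)-1\}].
\]

\begin{lemma}\label{lem3}
For every $S\subset\{1,\dots,d\}$, with $L$ ranging over $\{2,4,\dots,L_0\}$,
\[
\sum_{l\notin S}I_l\lesssim p\log L_0\Big\{\max_{l\notin S,\,L}(\bar g_l+|\mu_{l,L}|)+2^{-p}\Big\}+\frac1{L_0}\Big\{1+\Big|\sum_{l=1}^d\mu_{l,L_0}\Big|\Big\}.
\]
\end{lemma}

\noindent{\bf Proof:} Fix $l$, and let $\mathcal E_L=(0,1/L)\cup(1-1/L,1)$. We have $\int g_l\varphi_L=\bar g_l-\mu_{l,L}$. Since $g_l\ge0$, and $\varphi_L\ge L/6$ on $\mathcal E_L$,
\begin{equation}\label{tail}
0\le L\int_{\mathcal E_L}g_l\le6(\bar g_l-\mu_{l,L}).
\end{equation}
Put $v(u,u')=\Var\{m(u',\X_{-l})-m(u,\X_{-l})\}$ and $Q(u)=E\,\omega_l(u,\X_{-l})^2$. Then $I_l=\frac12\iint v$ and $v(u,u')\le Q(u)+Q(u')$. We have $Q\le g_l$. Splitting according to whether $\omega_l\le2R_l(u)$, and using $R_l\le1$, we also have
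\[
Q(u)\le R_l(u)\{2g_l(u)+2^{2-p}\}.
\]
Next, if $u_-\le u\le u'\le u_+$, then $v(u,u')\le v(u_-,u_+)$. Indeed, $m(u_+,\cdot)-m(u_-,\cdot)$ is the sum of $m(u',\cdot)-m(u,\cdot)$ and a remainder. Both are nondecreasing, so their covariance is nonnegative by Harris' inequality.

For $L\in\{4,8,\dots,L_0\}$, consider the pairs $(u,u')$ with neither point in $\mathcal E_L$ and at least one in $\mathcal E_{L/2}$. They form a set of measure at most $8/L$. By Markov's inequality and (\ref{tail}), there are $u_-\in(0,1/L)$ and $u_+\in(1-1/L,1)$ such that
\[
R_l(u_\pm)\le3L\int R_l,\qquad g_l(u_\pm)\le18(\bar g_l-\mu_{l,L}).
\]
These pairs thus contribute $\lesssim(\int R_l)(\bar g_l+|\mu_{l,L}|+2^{-p})$ to $I_l$.

Almost every remaining pair has a point in $\mathcal E_{L_0}$. By (\ref{tail}) and the bound $v(u,u')\le g_l(u)+g_l(u')$, such pairs contribute $\lesssim\{(\bar g_l-\mu_{l,L_0})+\bar g_l\}/L_0$. This last quantity is nonnegative, so we may sum it over all $l$. Lemma \ref{lem1} completes the proof. \hfill$\Box$

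\medskip
\noindent{\bf Proof of the upper bounds:} Write $m=m_\psi$ and $\Theta(\s)=E\{m(\X_1)\chi(V_{1,1})\chi(V_{1,2})\}$. We first show that, for a suitable $K=K(\alpha,\gamma)\ge4$ and every law in the model, the following hold together with probability at least $1-\alpha/2$:
\begin{align}
\sup_\s|T_n^\star(\s)-\Theta(\s)|&\le K\epsilon_n,\label{d1}\\
\max_{l,L}|\widehat\mu_{l,L}-\mu_{l,L}|&\le\beta,\label{d2}\\
\Big|\sum_l(\widehat\mu_{l,L_0}-\mu_{l,L_0})\Big|&\le K\sqrt{dL_0/n}.\label{d3}
\end{align}
The last two are needed only when $L_0\le2n_1$, in which case $d\le n^2$.

We use the inequality of \cite{BiLM}, with the roles of $Y$ and $C$ exchanged. For an absolute constant $c$ and all $x>0$, it gives
\[
P\Big\{\sqrt{n-2n_1}\,\sup_yF(y)|G_n(y)-G(y)|>x\Big\}\le2.5\,e^{-2x^2+cx}.
\]
Given $G_n$, the pairs $(\X_i,Y_i^\star)$ are i.i.d., with $0\le Y_i^\star\le1/\gamma$. By $(C.1$-$2)$, their regression function is $m^\star(\x)=E[\psi(Y)G(Y)/\max\{G_n(Y),\gamma\}\mid\X=\x]$. Both $F$ and $G$ are at least $\gamma$ on $[0,\tau]$. Hence, with probability at least $1-\alpha/8$,
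\begin{equation}\label{km}
\|m^\star-m\|_\infty\lesssim n^{-1/2}.
\end{equation}
We condition on such a $G_n$, and allow a failure probability $\alpha/8$ for each of (\ref{d1})--(\ref{d3}).

\medskip
\noindent{\em Proof of (\ref{d1}):} The summands of $T_n^\star(\s)$ are i.i.d.\ and bounded by $1/\gamma$. As $\s$ varies, their vector takes at most $\{4(d+1)(n+1)^{2J+2}\}^k$ values on any sample. Symmetrization and the maximal inequality for finite classes give $E\sup_\s|T_n^\star(\s)-ET_n^\star(\s)|\lesssim\epsilon_n$. Conclude by Markov's inequality and (\ref{km}).

\medskip
\noindent{\em Proof of (\ref{d2}):} The statistic $\widehat\mu_{l,L}$ averages at least $n_1/L$ i.i.d.\ terms bounded by $1/\gamma$, with mean $E[m^\star(\X)\{\varphi_L(X_l)-1\}]$. Use Hoeffding's inequality, a union bound over at most $n^3$ pairs $(l,L)$, and (\ref{km}).

\medskip
\noindent{\em Proof of (\ref{d3}):} Let $L=L_0$. By $(F.1)$, $\|\sum_l\{\varphi_L(X_l)-1\}\|^2\le dL$. So the bias is $\lesssim\sqrt{dL/n}$ by (\ref{km}).

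For the variance, consider the block $\{1,\dots,L\}$, and let $i(l)$ index its largest $l$-th covariate. Set $U=\sum_lY^\star_{i(l)}-(d/L)\sum_{i\le L}Y_i^\star$. Let $x_l=\max_{2\le i\le L}X_{i,l}$, let $y_l$ be the corresponding response, and put $\xi_l=\ind_{\{X_{1,l}>x_l\}}$. Then
\[
U=Y_1^\star\sum_l(\xi_l-1/L)-\sum_ly_l\{\xi_l-(1-x_l)\}+U',
\]
where $U'$ does not depend on the first observation. Unconditionally, the $\xi_l$ are independent with mean $1/L$. Given the other observations, they are independent with means $1-x_l$. Each of the first two terms therefore has second moment at most $d/(L\gamma^2)$. The Efron--Stein inequality gives $\Var\,U\le L\,E(U-U')^2\le4d/\gamma^2$. The same holds for minima. Hence $\Var\sum_l\widehat\mu_{l,L}\lesssim dL/n$, and Chebyshev's inequality yields (\ref{d3}).

\medskip
Assume from now on that (\ref{d1})--(\ref{d3}) hold. Under $H_0$, we have $\Theta(\s)=0$ for every $\s$. Indeed, for each additive component, one of $V_{1,1},V_{1,2}$ is symmetric and independent of the pair formed by that component and the other one. Furthermore, $|\mu_{l,L}|$ is at most the essential oscillation of the $l$-th component. These oscillations sum to at most $1$, by $(F.1)$ and $(C.3)$. So $\phi_n$ accepts.

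Suppose next that $m\in\mathcal M_\pm$ and that $\phi_n$ accepts. It is enough to prove that
\begin{align}
\Delta^2(m^S)&\lesssim\epsilon_n\log^2n\quad\mbox{whenever }|S|\le k,\label{u1}\\
\Delta^2(m)&\lesssim r_{n,d}^2\log^3n,\label{u2}\\
\Delta^2(m)&\lesssim\widetilde r_{n,d}^{\,2}\log^3n\quad\mbox{under }(F.2).\label{u3}
\end{align}
Reversing axes, or replacing $m$ by $1-m$, changes none of $\Delta(m)$, $\sup_\s|\Theta(\s)|$, $|\mu_{l,L}|$ and $|\sum_l\mu_{l,L_0}|$. We may thus take $m$ supermodular. Put $p=4J$, so that $2^{-p}\le n^{-4}$.

\medskip
\noindent{\em Proof of (\ref{u1}):} Apply Lemma \ref{lem2} to $m^S$, a supermodular function of at most $k\le n$ variables. The resulting scores satisfy $\sum_lEs_l^2\le65J$. A uniformly random partition $S=S_1\cup S_2$ puts each ordered pair in $S_1\times S_2$ with probability $1/4$. As the scores are centered, some partition satisfies
\[
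\Delta^2(m^S)\le16(40J)^2E\{m(\X_1)V_{1,1}V_{1,2}\}+4n^{-2}.
\]
The variable $40JV_{1,j}$ is a sum of independent centered terms bounded by $2$, with total variance at most $130J$. By Bernstein's inequality, $P(|V_{1,j}|>1)\le2n^{-5}$. Since $|V_{1,j}|\le n$, the last expectation equals $\Theta(\s)+O(n^{-3})$. Finally, $|\Theta(\s)|\le2K\epsilon_n$ by (\ref{test}) and (\ref{d1}).

\medskip
\noindent{\em Proof of (\ref{u2}):} If $L_0>2n_1$, then $r_{n,d}\gtrsim1$ and there is nothing to prove. Otherwise $d\le n^2$ and $k\lesssim\min\{d,n^{1/3}\}\le\kappa$, so $\epsilon_n\lesssim r_{n,d}^2\log n$. When $k=d$, (\ref{u1}) gives the result.

When $k<d$, we have $k\ge\{n/(2\log n)\}^{1/3}$. Let $S$ be the set of $l$ such that $\max_L|\mu_{l,L}|>3\beta$ or $\bar g_l>\beta$. By (\ref{test}) and (\ref{d2}), at most $1/\beta$ indices satisfy the first condition. By Lemma \ref{lem1}, at most $2/\beta$ satisfy the second. Hence $|S|\le3/\beta\le k$. By (\ref{test}) and (\ref{d3}), $|\sum_l\mu_{l,L_0}|\le1+2K\sqrt{dL_0/n}$. Lemma \ref{lem3} now gives
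\[
\sum_{l\notin S}I_l\lesssim\beta\log^2n+\frac1{L_0}+\sqrt{\frac d{nL_0}}\lesssim\sqrt{\frac{L_0}n}\,(\log n)^{5/2},
\]
because $L_0^3\ge n$ and $L_0^2\ge d$. Since $d>k$, we have $L_0\lesssim\kappa(\log n)^{1/3}$. Combine these bounds with (\ref{split}) and (\ref{u1}).

\medskip
\noindent{\em Proof of (\ref{u3}):} We may assume $\log d\le n$. Then $\epsilon_n\lesssim(\log d/n)^{1/3}\log n$, and $\epsilon_n\lesssim(d/n)^{1/2}\log n$ if $d\le n$. Thus $\epsilon_n\lesssim\widetilde r_{n,d}^{\,2}\log n$, and (\ref{u1}) settles the case $k=d$.

If $k<d$, use Lemma \ref{lem1} with $p=2$. Under $(F.2)$, $R_l$ is constant on intervals of length at least $\pi$, so $\sum_l\sup R_l\le4/\pi$. Let $S$ index the $k$ largest values of $\sup R_l$. We have $I_l\le E\,\Var(m(\X)\mid\X_{-l})\le\int R_l^2$. Hence $\sum_{l\notin S}I_l\le16/(\pi k)$. As $k^3\ge n/\log d$, we have $1/k\le\epsilon_n$. Now (\ref{split}) and (\ref{u1}) give (\ref{u3}). \hfill$\Box$

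\medskip
\noindent{\bf Proof of the lower bounds:} Choose $y_1$ with $\psi(y_1)=1$, and choose $y_0>\tau$. We take $Y\in\{y_0,y_1\}$, $C$ uniform on $[y_0+1,y_0+2]$, and $\X$ uniform on $[0,1]^d$. This is binary regression without censoring, and $({\bf A})$ holds whenever $m_\psi\le3/4$. The null function is $m_\psi=1/2$. We build random supermodular alternatives whose interaction looks, at the sample points, almost like independent noise.

Let $t=\lceil8\log n\rceil$. In this part, $k\le\min\{n,d\}$ is a free integer. The parameters $q\in(0,1/2]$ and $a$ satisfy
\[
M:=kq\ge t^4,\qquad1/n\le a\le M .
\]
All $o(1)$ terms are uniform in these parameters. Put
\[
\theta=t/M,\qquad\nu=a(1-\theta q)^{-k},\qquad M_0=\lceil M(1-2/t)\rceil .
\]
Note that $ae^t\le\nu\le2ae^t$ and $n\le e^{t/8}$.

Let $\mathcal T$ be a list of a Poisson$(\nu)$ number of independent subsets of $\{1,\dots,k\}$, each containing every element independently with probability $\theta$. For $A\subset\{1,\dots,k\}$, let $N(A)$ count the $T\in\mathcal T$ disjoint from $A$. The set function $N$ is nonincreasing and supermodular. The variable $N(A)$ is Poisson with mean $f(A)=\nu(1-\theta)^{|A|}$, and
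\begin{equation}\label{mean}
f(A)\le2e^2a\le15M\quad\mbox{if }|A|\ge M_0 .
\end{equation}
A Poisson variable with mean $y$ exceeds $x$ with probability at most $e^{2y-x}$. Call $\mathcal T$ \emph{good} if $|\mathcal T|\le2\nu$ and $N(B)\le Mt$ whenever $|B|\ge M_0$. It suffices to check the sets of size $M_0$. So $\mathcal T$ fails to be good with probability at most $1/\nu+k^Me^{30M-Mt}=o(1)$.

The function $N$ is far too large on small sets, and we truncate it. Let $\mathcal B=\{\varnothing\}\cup\{B:|B|\ge M_0\}$. Put $\Gamma(\varnothing)=2Mt+4t^2M_0$, and $\Gamma(B)=N(B)+4t^2|B|$ for $|B|\ge M_0$. Define
\[
\Phi(A)=\max\{\Gamma(B):B\in\mathcal B,\ B\subset A\}-4t^2|A| .
\]
In what follows, a random $A$ is independent of $\mathcal T$ and has i.i.d.\ Bernoulli$(q)$ indicators $z_j=\ind_{\{j\in A\}}$. For set functions, $\|\cdot\|$ and $\Delta$ refer to this law.

\begin{lemma}\label{lem4}
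(a) If $\mathcal T$ is good, then $\Phi$ is supermodular and $0\le\Phi\le5Mt^2$.

(b) For a random $A$, $P\{\Phi(A)\ne N(A)\}\le2e^{-t^2/2}$.

(c) With $P_T=(1-q)^{|T|}$, we have $E\sum_{T\in\mathcal T}P_T=a$ and $E\sum_{T\in\mathcal T}P_T^2\le an^{-4}$.

(d) With probability $1-o(1)$, $\mathcal T$ is good and $\Delta(\Phi)\ge\sqrt a/4$.
\end{lemma}

\noindent{\bf Proof:} (a) The upper bound on $\Phi$ follows from the definitions. For the lower bound, take $B=A$ if $|A|\ge M_0$, and $B=\varnothing$ otherwise.

Let $B,B'$ attain the maxima for $A,A'$. Then $B\cup B'\in\mathcal B$. For supermodularity, it suffices to find $B''\in\mathcal B$, contained in $B\cap B'$, such that
\[
\Gamma(B)+\Gamma(B')-\Gamma(B\cup B')\le\Gamma(B'').
\]
If $B$ or $B'$ is empty, take $B''=\varnothing$. If $|B\cap B'|\ge M_0$, take $B''=B\cap B'$ and use the supermodularity of $N$. In the remaining case, the left side is at most $2Mt+4t^2|B\cap B'|\le\Gamma(\varnothing)$.

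(b) Call $A$ \emph{typical} if $|A|\ge M(1-1/t)$. By Chernoff's bound, this fails with probability at most $e^{-M/(2t^2)}\le e^{-t^2/2}$. Fix a typical $A$. Then $|A|-M_0\ge M/(2t)$, so $\Gamma(\varnothing)\le4t^2|A|\le\Gamma(A)$. Let $B\subset A$, with $|B|\ge M_0$ and $|A\setminus B|=j\ge1$. By (\ref{mean}), $N(B)-N(A)$ is Poisson with mean at most $f(B)\theta j\le15tj$. Hence the probability that $\Gamma(B)>\Gamma(A)$ for some such $B$ is at most $\sum_{j\ge1}k^je^{(30t-4t^2)j}\le e^{-t^2}$.

(c) The first mean is $\nu(1-\theta q)^k=a$. The second is
\[
\nu(1-2\theta q+\theta q^2)^k\le a(1-\theta q/2)^k\le ae^{-t/2}\le an^{-4}.
\]

(d) We have $\ind_{\{T\cap A=\varnothing\}}=P_T\prod_{j\in T}\{1+(q-z_j)/(1-q)\}$. This has nonnegative coefficients in the orthogonal basis of products of the $q-z_j$. The nonadditive parts of these indicators therefore have nonnegative inner products. Each has squared norm
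\begin{equation}\label{and}
P_T-P_T^2\Big(1+\frac{|T|q}{1-q}\Big)\ge P_T-P_T^2\Big(1+2\log\frac1{P_T}\Big)\ge P_T-2P_T^{3/2}\ge\frac{P_T}2-2P_T^2 .
\end{equation}
The variance of $\sum_TP_T$ equals $E\sum_TP_T^2$. By (c) and the inequalities of Chebyshev and Markov, $\Delta^2(N)\ge a/4$ with probability $1-o(1)$. For good $\mathcal T$, we have $|\Phi-N|\le e^{2t}$ everywhere. So (b) and Markov's inequality give $\|\Phi-N\|\le1/n\le\sqrt a/4$ with probability $1-o(1)$. \hfill$\Box$

\medskip
We now hide $\Phi$ among the covariates. Write
\[
f(A)=a\prod_{j=1}^k(1+\eta_j),\qquad\eta_j=\frac{\theta(q-z_j)}{1-\theta q},\qquad\sigma^2:=E\eta_j^2\le\frac{2t^2}{Mk}\le\frac1k .
\]
Take $k$ disjoint groups of $b=\lfloor d/k\rfloor$ covariates. Choose an index $l_j$ uniformly in the $j$-th group, independently over $j$. We use two schemes.
\begin{itemize}
\item[(I)] Here $q=1/2$. The indicator $z_j$ is $\ind_{\{X_{l_j}\le1/2\}}$ or $\ind_{\{X_{l_j}>1/2\}}$, according to an independent fair coin. We set $f_0=a(1+\sum_j\eta_j)$.
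\item[(II)] Here $z_j=\ind_{\{X_{l_j}\le q\}}$, and we set $f_0=a$.
\end{itemize}
Let $\iota$ collect these choices, which make $A$ a function of $\X$. In both schemes $f_0$ is additive and $|f_0|\le a(1+2t)\le Mt^2$. Set
\[
m_\psi=\tfrac12+\lambda(\Phi-f_0),\qquad\lambda=(24Mt^2)^{-1}.
\]
On the event of Lemma \ref{lem4}(d), we have $m_\psi\in\mathcal M_\pm$, $1/4\le m_\psi\le3/4$ and $\Delta^2(m_\psi)\ge\lambda^2a/16$. Let $\mathbb P_1$ be the law of the sample averaged over $\iota$, and over $\mathcal T$ conditioned on that event. Let $\mathbb P_0$ be the null law. Write $h_\iota=\lambda(f-f_0)$, viewed as a function of $\X$. We claim that, with $\iota'$ an independent copy of $\iota$,
\begin{equation}\label{tv}
{\rm TV}(\mathbb P_0,\mathbb P_1)\le\tfrac12\big\{(1+o(1))\,E\exp(4n\langle h_\iota,h_{\iota'}\rangle)-1\big\}^{1/2}+o(1).
\end{equation}

\noindent{\em Proof of (\ref{tv}):} Conditioning on the event of Lemma \ref{lem4}(d) changes the law of $\mathcal T$ by $o(1)$ in total variation, so we argue with the unconditioned $\mathcal T$. Let $A_1,\dots,A_n$ be the sets associated with the sample points. Write $N(A_i)=N_i'+N_i''$, where $N_i'$ counts the $T$ that avoid $A_i$ and meet every other $A_{i'}$. Given $\iota$ and the covariates, the $N_i'$ are independent Poisson variables. By Lemma \ref{lem4}(c), $E\sum_iN_i''\le n^2an^{-4}\le1/n$.

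Replace each $N_i''$ by a new independent Poisson variable with the same conditional mean. This gives conditionally independent Poisson variables $\widetilde N_i$ with means $f(A_i)$. By Lemma \ref{lem4}(b), with probability $1-o(1)$, we have $\widetilde N_i=N(A_i)=\Phi(A_i)$ for all $i$.

Hence $\mathbb P_1$ is within $o(1)$ of the law $\widetilde{\mathbb P}$ under which the $i$-th success probability is $1/2+\lambda\{\widetilde N_i-f_0(A_i)\}$, clipped to $[0,1]$. Under $\widetilde{\mathbb P}$ and given $\iota$, the observations are i.i.d., with a regression function that we write $1/2+\widetilde h_\iota$.

Clipping acts only if $\widetilde N_i>5Mt^2$, and then removes at most $\lambda\widetilde N_i$. By (\ref{mean}), $|\widetilde h_\iota-h_\iota|\le e^{-t^2}$ on typical sets. On the other sets, which have probability at most $e^{-t^2/2}$, this difference is at most $\nu\le e^{2t}$. Thus $\|\widetilde h_\iota-h_\iota\|\le n^{-2}$. Finally,
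\[
1+\chi^2(\widetilde{\mathbb P},\mathbb P_0)=E(1+4\langle\widetilde h_\iota,\widetilde h_{\iota'}\rangle)^n\le(1+o(1))\,E\exp(4n\langle h_\iota,h_{\iota'}\rangle),
\]
and (\ref{tv}) follows.

\medskip
The sum of the two errors of any test is at least $1-{\rm TV}(\mathbb P_0,\mathbb P_1)$. It therefore exceeds $\alpha$ once the expectation in (\ref{tv}) is close enough to $1$. For the pair $(\iota,\iota')$, write $\langle\eta_j,\eta_j'\rangle=\sigma^2\zeta_j$ and $W=\sum_j\zeta_j$. The $\zeta_j$ are i.i.d.

\medskip
\noindent{\em Scheme (I).} Here $\zeta_j=\pm1$ with probability $1/(2b)$ each, and $\zeta_j=0$ otherwise. Since $|\sigma^2W|\le1$ and $M=k/2$,
\[
4n\langle h_\iota,h_{\iota'}\rangle=4n\lambda^2a^2\Big\{\prod_j(1+\sigma^2\zeta_j)-1-\sigma^2W\Big\}\le4n\lambda^2a^2\sigma^4W^2\le\frac{na^2W^2}{k^6}.
\]
We have $Ee^{x\zeta_j}=1+(\cosh x-1)/b\le\exp\{2x^2/\log(2b)\}$. For $|x|\ge\frac12\log(2b)$, this follows from the bound $e^{|x|}$. For smaller $|x|$, it follows from $\cosh x-1\le x^2e^{|x|}/2$. Now $e^{yW^2}=E(e^{\sqrt{2y}\,\mathcal NW}\mid W)$ for $y\ge0$ and an independent standard normal $\mathcal N$. Consequently,
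\[
E\exp\Big(\frac{na^2W^2}{k^6}\Big)\le\Big(1-\frac{8na^2}{k^5\log(2b)}\Big)^{-1/2},
\]
provided that the bracket is positive. Take $a=\min\{k/2,\ c(k^5\log(2b)/n)^{1/2}\}$, with $c=c(\alpha)$ small. For $2t^4\le k\le\min\{n,d\}$, we obtain
\begin{equation}\label{low}
(\rho^\star_{n,d})^2\gtrsim t^{-4}\min\Big\{\frac1k,\sqrt{\frac{k\log(2b)}n}\Big\}.
\end{equation}
These alternatives depend on $\X$ only through the fair binary variables $\ind_{\{X_l>1/2\}}$. Hence (\ref{low}) also holds for $\widetilde\rho^{\,\star}_{n,d}$.

For $(\log n)^5\le d\le n$, choose $k=\lfloor\min\{d,n^{1/3}\}\rfloor$. The right side of (\ref{low}) is then $\gtrsim t^{-4}\sqrt{k/n}$. This proves the lower bound of Theorem \ref{th1}(ii) for $d\le n^{2/3}$, and that of Theorem \ref{th2} for $d\le n$.

For $d>n$, choose $k=\max\{\lceil(n/\log d)^{1/3}\rceil,2t^4\}$. Then $\log(2b)\ge\frac12\log d$ and $k^3\log d\ge n$. The right side of (\ref{low}) is thus $\gtrsim t^{-4}/k\gtrsim t^{-8}\widetilde r_{n,d}^{\,2}$. Theorem \ref{th2} is proved.

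\medskip
\noindent{\em Scheme (II).} Let $d>n^{2/3}$. Choose $k=\min\{\lfloor\sqrt d\rfloor,n\}$, $q=t^4/k$ and $a=cM\sqrt{k/n}$, so that $M=t^4$ and $b\ge k$. Now $W$ is binomial with parameters $k$ and $1/b$, and
\[
4n\langle h_\iota,h_{\iota'}\rangle=4n\lambda^2a^2\{(1+\sigma^2)^W-1\}\le8n\lambda^2a^2\sigma^2W\le c^2W .
\]
We have $Ee^{c^2W}\le\exp(e^{c^2}-1)$, which is close to $1$ for small $c$. Hence $(\rho^\star_{n,d})^2\ge\lambda^2a/16\gtrsim t^{-8}\sqrt{k/n}$. This completes the proof of Theorem \ref{th1}(ii).

\medskip
\noindent{\em Proof of Theorem \ref{th1}(iii):} No random list is needed here. Take $k=\lfloor\sqrt d\rfloor$ and $q=1/k$, and define $A$ as in scheme (II). Put $P_k=(1-q)^k$ and
\[
m_\psi=\tfrac12+h_\iota,\qquad h_\iota=\tfrac14(\ind_{\{A=\varnothing\}}-P_k).
\]
This function is supermodular, with values in $[1/4,3/4]$. By the first expression in (\ref{and}), $\Delta^2(m_\psi)\to(e^{-1}-2e^{-2})/16>1/400$. By convexity in $W\in[0,k]$,
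\[
\langle h_\iota,h_{\iota'}\rangle=\frac{P_k^2}{16}\{(1-q)^{-W}-1\}\le\frac{P_k(1-P_k)W}{16k}\le\frac W{64k}.
\]
The chi-square divergence of the mixture from $\mathbb P_0$ is therefore at most $Ee^{nW/k}-1\le\exp(e^{n/k}-1)-1$. It tends to zero when $d/n^2\to\infty$. \hfill$\Box$

\end{document}
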